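# Capacity Analysis and Code Design for Large Resistive Random-Access Memory Arrays with Length-Three Sneak Paths

Claude

*Autonomous unpublished manuscript*

**Abstract.** The capacity of resistive random-access memory (ReRAM) is analyzed over all input distributions, for the standard channel with sneak paths (SPs) of length three, independent selector failures, and Gaussian read noise. Both array dimensions and the expected number $K$ of failures tend to infinity. Let $G$ be the capacity of a cell that is always affected by an SP, which is also the limiting rate of the best i.i.d. input. The capacity is shown to be asymptotically at most $\max\{G,1/2\}$ bits per cell. It therefore tends to $G$ for every array shape when $G\ge 1/2$.

When $G<1/2$, the failure probability is fixed, and the ratio of columns to rows tends to infinity, the rate $1/2$ is achieved up to an explicit term. This term is exponentially small in the signal-to-noise ratio for detecting an SP at a high-resistance cell. The codes create SPs deliberately and read the data through them. For $N\times N$ arrays with noiseless reads that cannot tell an SP from a stored one, the capacity has order $K^{-1/3}\log K+\min\{1,K/N\}$, so it is not monotone in the number of failures.

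## I. Introduction

Resistive random-access memory (ReRAM) stores data in memristors placed at the crossings of row and column wires. A cell in the High-Resistance State (HRS) has resistance $R_0$ and represents 0. A cell in the Low-Resistance State (LRS) has resistance $R_1$ and represents 1. An $M\times N$ crossbar thus holds a binary array $\mathbf x=[x_{m,n}]$.

Because the cells share wires, the read current can bypass the target cell through LRS cells. Such a sneak path (SP), with resistance $R_s$, lowers the measured resistance of an HRS cell to $R_0'=(1/R_0+1/R_s)^{-1}$, which is usually much closer to $R_1$ than to $R_0$. Selectors in series with the cells block SPs, but selector failures (SFs) let them return. In the model of [4]–[8], cell $(m,n)$ is read as $R_0'$ exactly when the following conditions hold for some $(i,j)$:

1. $x_{m,n}=0$.
2. $x_{m,j}=x_{i,j}=x_{i,n}=1$.
3. The selector of cell $(i,j)$ has failed.

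Longer SPs and the superposition of several SPs are not part of this model, and we keep that convention throughout.

Several works have studied how much information a crossbar can store. Sotiriadis [1] showed that a selectorless $N\times N$ array, in which paths of every length conduct, stores only $\Theta(N\log N)$ bits. Cassuto *et al.* [2] showed that avoiding all SPs in a large array forces the rate to zero. Constrained codes for reads with grounded rows were given in [2], [9]. For arrays with unreliable selectors, detection schemes were developed in [3], [4], [6].

Coding limits with unreliable selectors were studied by Song *et al.* In [5], they bounded the rate obtained by treating SPs as noise and observed that these bounds decrease as the array grows. In [7], they found the maximum rate of i.i.d. inputs under optimal decoding. The starting point of this paper is [8], which decomposes the channel into stationary memoryless channels indexed by the fraction of affected cells, and designs codes for them.

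All three analyses assume independent and identically distributed (i.i.d.) data. With a fixed SF probability, i.i.d. data of positive rate cause SPs at almost every cell of a large array. Their rate therefore tends to at most the capacity $G$ of a cell that is always affected. However, the encoder controls the array that generates the SPs, so $G$ need not be the capacity. We know of no published converse for arbitrary inputs in this regime.

In this work, we derive a channel decomposition that holds for every input distribution when the array dimensions and the expected number of SFs grow. Given a negligible amount of side information, every informative cell is either always affected by an SP or reports the logical OR of some cells of that kind. An entropy inequality for OR functions then gives the upper bound $\max\{G,1/2\}$. This determines the limiting capacity for all array shapes when $G\ge1/2$.

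We also construct relay codes, in which SPs copy data rows onto empty rows. For long arrays these codes achieve the limiting capacity at every noise level, and this limit is the same for every fixed positive SF probability. For square arrays, we show that no code improves on $G$ when the expected number of SFs per row tends to zero. When that number tends to infinity, relay codes improve on $G$ if $G$ is sufficiently small.

Sec. II gives the system model. Sec. III states the main theorem and proves the converse. Sec. IV constructs the relay codes, and Sec. V treats square arrays. Sec. VI evaluates the results, and Sec. VII concludes the paper.

## II. Coded ReRAM System Model

Each selector fails independently with probability $p\in(0,1]$. The set $\Psi$ of failed cells is independent of the data and is unknown to the encoder and the decoder. Its expected size is $K=pMN$. An SF at an LRS cell is called *active*. Define

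$$a_{i,j}=x_{i,j}\,1\{(i,j)\in\Psi\},\qquad s_{m,n}=\bigvee_{i,j}x_{m,j}\,a_{i,j}\,x_{i,n}. \tag{1}$$

The terms with $i=m$ or $j=n$ vanish when $x_{m,n}=0$, so including them does not change the channel. The readback signal is

$$y_{m,n}=z_{m,n}+\begin{cases}R_1,&x_{m,n}=1,\\ R_0',&x_{m,n}=0,\ s_{m,n}=1,\\ R_0,&x_{m,n}=0,\ s_{m,n}=0,\end{cases} \tag{2}$$

where $R_1\le R_0'<R_0$, and the $z_{m,n}\sim\mathcal N(0,\sigma^2)$ are i.i.d. and independent of $(\mathbf x,\Psi)$.

Logarithms are to base 2, and $h$ is the binary entropy function. Let $C_{\rm B}(\gamma)$ be the capacity of the binary-input additive white Gaussian noise (BIAWGN) channel with signal-to-noise ratio $\gamma^2$. We set

$$\gamma=\frac{R_0'-R_1}{2\sigma},\qquad \delta=\frac{R_0-R_0'}{2\sigma},\qquad G=C_{\rm B}(\gamma),\qquad G_2=C_{\rm B}\Big(\sqrt{\gamma^2+\delta^2}\Big).$$

The inequality $h(u)\le2\sqrt{u(1-u)}$ gives the Bhattacharyya bound

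$$G_2\ge 1-e^{-(\gamma^2+\delta^2)/2}. \tag{3}$$

We also consider the *hard-read channel* $y_{m,n}=x_{m,n}\vee s_{m,n}$, in which an SP turns a 0 into a 1, as in [2]. All statements and proofs for (2) apply to it with $G=0$ and $G_2=1$.

The capacity in bits per cell is

$$C=C(M,N,p)=\frac1{MN}\max_{P_{\mathbf x}}I(\mathbf x;\mathbf y),$$

where the maximum is over all distributions on $\{0,1\}^{M\times N}$. This is the capacity for coding across independent arrays. By Fano's inequality, single-array codes with vanishing error probability have rate at most $C+o(1)$.

A *large-array limit* is a limit along any sequence $(M,N,p)$ with $M,N,K\to\infty$, while the resistances and $\sigma$ remain fixed. A fixed $p$ is a special case.

Two facts are used repeatedly. First, with $\ell_{m,n}=\sum_{i,j}x_{m,j}x_{i,j}x_{i,n}$,

$$\Pr(s_{m,n}=0\mid\mathbf x)=(1-p)^{\ell_{m,n}}\le e^{-p\ell_{m,n}}. \tag{4}$$

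Second, expanding $I(\mathbf x;\mathbf y,U)$ in two ways shows that, for any discrete $U$,

$$|I(\mathbf x;\mathbf y)-I(\mathbf x;\mathbf y\mid U)|\le H(U). \tag{5}$$

## III. Channel Decomposition and Capacity Analysis

An *OR block* consists of $d\ge1$ data bits $V=(V_1,\dots,V_d)$ and $t\ge0$ tests

$$T_k=\bigvee_{i\in E_k}V_i,\qquad E_k\subseteq\{1,\dots,d\},\quad k=1,\dots,t.$$

Such tests are familiar from group testing [10]. The block has $d+t$ outputs, which follow (2) with independent noise:

- The $i$th data output is that of a cell with $(x,s)=(V_i,1)$.
- The $k$th test output is that of a cell with $(x,s)=(0,T_k)$.

Let $Y$ be the vector of these outputs, and define

$$C_{\rm OR}=\sup\frac{I(V;Y)}{d+t}.$$

The supremum is over all OR blocks and all joint distributions of $V$. It does not depend on $p$.

**Theorem 1.** *The following hold in every large-array limit.*

*(a) The maximum of $I(\mathbf x;\mathbf y)/(MN)$ over i.i.d. inputs tends to $G$.*

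*(b) $\limsup C\le C_{\rm OR}$.*

*(c) $\max\{G,G_2/2\}\le C_{\rm OR}\le\max\{G,1/2\}$.*

*(d) If $pN/M\to\infty$, then $C\to C_{\rm OR}$. Every smaller rate is achieved by single-array codes with vanishing error probability.*

Combining the theorem with (3) gives explicit values.

**Corollary 1.** *Consider a large-array limit.*

*(a) If $G\ge1/2$, then $C\to G$ for every array shape.*

*(b) If $G<1/2$ and $pN/M\to\infty$, then*

$$\frac12-\frac12e^{-(\gamma^2+\delta^2)/2}\le\lim C\le\frac12 .$$

*(c) For the hard-read channel with $pN/M\to\infty$, we have $C\to1/2$, although the rate of every i.i.d. input tends to zero.*

The rest of this section proves Theorem 1(a)–(c). Part (d) is proved in Sec. IV.

### A. Rate of I.I.D. Inputs

Fix $q_0\in(0,1/2)$ and let the input be i.i.d. Bernoulli$(q)$. If $q<q_0$, the rate is at most $h(q_0)$.

Suppose that $q\ge q_0$. With probability $1-o(1)$, uniformly in $q$, row $m$ and column $n$ have at least $q_0N/2$ and $q_0M/2$ ones outside $(m,n)$, and the subarray spanned by these ones has density at least $q_0/2$. Then $\ell_{m,n}\ge q_0^3MN/8$, so (4) gives $\Pr(s_{m,n}=0)\to0$. The set $U$ of cells with $x_{m,n}=s_{m,n}=0$ therefore has entropy $o(MN)$.

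Let $\mathbf y'$ be the output obtained with the same noise and with every $s_{m,n}$ replaced by 1. Given $U$, the arrays $\mathbf y$ and $\mathbf y'$ determine each other. By (5),

$$I(\mathbf x;\mathbf y)=I(\mathbf x;\mathbf y')+o(MN).$$

Finally, $I(\mathbf x;\mathbf y')\le MNG$, with equality at $q=1/2$. Letting $q_0\to0$ proves Theorem 1(a).

### B. Channel Decomposition for Arbitrary Inputs

The *density* of a binary array on a set of cells is its fraction of ones there. A block $A\times B$ is *$\epsilon$-regular* for the array if the density on every $A'\times B'\subseteq A\times B$ with $|A'|\ge\epsilon|A|$ and $|B'|\ge\epsilon|B|$ is within $\epsilon$ of the density on $A\times B$.

We use the following form of Szemerédi's regularity lemma [11]. Appendix A recalls its proof, which shows that the array shape plays no role.

**Lemma 1.** *For every $\epsilon\in(0,1)$ there is an integer $\nu$ with the following property. For any two binary $M\times N$ arrays, the rows and the columns can each be partitioned into at most $\nu$ classes so that all but at most $\epsilon MN$ cells lie in blocks that are $\epsilon$-regular for both arrays.*

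We apply it jointly to the data and to the SP indicators.

**Lemma 2.** *Fix $\eta>0$. Sufficiently far along a large-array sequence, every input distribution admits a function $U$ of $(\mathbf x,\Psi)$ with $H(U)\le\eta MN$ that determines a set $\mathcal D$ of cells such that:*

*(i) $s_{m,n}=1$ on $\mathcal D$, and $U$ determines $\mathbf x$ outside $\mathcal D$.*

*(ii) Each $s_{m,n}$ is either determined by $(U,\Psi)$ or equals the OR of $\mathbf x$ over a subset of $\mathcal D$ determined by $(U,\Psi)$.*

*Proof.* We first construct $U$ and then verify the two properties.

*1) Side information.* Fix $\epsilon\in(0,1/4)$. Choose partitions for $(\mathbf x,\mathbf s)$ from Lemma 1 by a fixed rule. We use three kinds of blocks:

- A block $A\times B$ is *bad* if it is irregular for one of the two arrays, or $|A|<\epsilon M/\nu$, or $|B|<\epsilon N/\nu$. Bad blocks contain at most $3\epsilon MN$ cells.
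- A block that is not bad is *sparse* if the density of $\mathbf x$ on it is at most $2\epsilon$.
- A block that is not bad is *full* if the density of $\mathbf s$ on it is at least $1-\epsilon$.

The two *segments* of a cell $(m,n)\in A\times B$ are $\{m\}\times B$ and $A\times\{n\}$. A segment is *$\mathbf u$-light* if the array $\mathbf u$ has density less than $\epsilon$ on it. Write $\bar{\mathbf s}=1-\mathbf s$, and put

$$\xi=\epsilon^5/\nu^2,\qquad \mathcal Z=\{(m,n):\ell_{m,n}\ge\xi MN,\ s_{m,n}=0\}.$$

Let $U$ record:

1. the partitions, the lists of bad, sparse and full blocks, and the lists of $\mathbf x$-, $\mathbf a$- and $\bar{\mathbf s}$-light segments;
2. the set $\mathcal Z$, and the values of $\mathbf x$ on $\mathcal Z$, on bad blocks, on sparse blocks and on $\mathbf x$-light segments;
3. the values of $\mathbf a$ on $\mathbf a$-light segments;
4. the values of $\mathbf s$ on bad blocks, on full blocks and on $\bar{\mathbf s}$-light segments.

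Item 1 takes $O_\epsilon(M+N)$ bits. By (4), $E|\mathcal Z|\le e^{-\xi K}MN$, so $\mathcal Z$ and the values on it have entropy $o(MN)$.

For $u\le1/2$, there are at most $2^{Lh(u)}$ binary words of length $L$ and weight at most $uL$. We apply this to the sparse blocks, the full blocks, and the three kinds of light segments in each of the two directions. Adding two bits for each cell of a bad block gives, uniformly over the input distribution,

$$H(U)\le\big(6\epsilon+h(2\epsilon)+7h(\epsilon)+o(1)\big)MN .$$

This is eventually at most $\eta MN$ if $\epsilon$ is small.

Let $\mathcal D$ be the set of cells whose value is not recorded in item 2. A cell of $\mathcal D$ lies in a block that is neither bad nor sparse. Neither of its segments is $\mathbf x$-light, and it is not in $\mathcal Z$.

*2) Property (i).* Let $(m,n)\in\mathcal D$ lie in $A\times B$. The sets

$$A'=\{i\in A:x_{i,n}=1\},\qquad B'=\{j\in B:x_{m,j}=1\}$$

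have sizes at least $\epsilon|A|$ and $\epsilon|B|$. By regularity, $\mathbf x$ has density at least $\epsilon$ on $A'\times B'$. Hence $\ell_{m,n}\ge\epsilon^3|A||B|\ge\xi MN$. Since $(m,n)\notin\mathcal Z$, we have $s_{m,n}=1$.

*3) Property (ii).* Consider a cell $(m,n)\in A\times B$ for which item 4 does not record $s_{m,n}$. Then $A\times B$ is neither bad nor full, and neither segment of $(m,n)$ is $\bar{\mathbf s}$-light.

In a product $x_{m,j}a_{i,j}x_{i,n}$, call an outer factor *hidden* if its cell is in $\mathcal D$. Call $a_{i,j}$ hidden if $(i,j)\in\mathcal D\cap\Psi$ and neither of its segments is $\mathbf a$-light. The pair $(U,\Psi)$ determines which factors are hidden and the values of all other factors.

We claim that a product equal to 1 has at most one hidden factor. There are three pairs to exclude.

- *Both $x_{m,j}$ and $x_{i,n}$ are hidden.* The sets $A'=\{m'\in A:x_{m',j}=1\}$ and $B'=\{n'\in B:x_{i,n'}=1\}$ have sizes at least $\epsilon|A|$ and $\epsilon|B|$. Since $a_{i,j}=1$, the array $\mathbf s$ equals 1 throughout $A'\times B'$. By regularity, $A\times B$ is full, a contradiction.

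- *Both $a_{i,j}$ and $x_{i,n}$ are hidden.* Let $A_1$ be the class of row $i$. The sets $A'=\{i'\in A_1:a_{i',j}=1\}$ and $B'=\{n'\in B:s_{m,n'}=0\}$ have sizes at least $\epsilon|A_1|$ and $\epsilon|B|$. The block $A_1\times B$ contains $(i,n)\in\mathcal D$, so it is neither bad nor sparse. By regularity, $x_{i',n'}=1$ for some $(i',n')\in A'\times B'$. Then $x_{m,j}a_{i',j}x_{i',n'}=1$, which contradicts $s_{m,n'}=0$.

- *Both $x_{m,j}$ and $a_{i,j}$ are hidden.* This is the preceding case with rows and columns exchanged.

Thus $s_{m,n}$ is the OR of the products that have at most one hidden factor and whose other factors equal 1. This list is determined by $(U,\Psi)$. If it contains a product with no hidden factor, then $s_{m,n}=1$ is determined. Otherwise each listed product equals one entry of $\mathbf x$ in $\mathcal D$, because $a_{i,j}=x_{i,j}$ on $\Psi$. ∎

Since $\mathbf x$ and $\Psi$ are independent, (5) gives

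$$I(\mathbf x;\mathbf y)\le I(\mathbf x;\mathbf y\mid\Psi)\le H(U)+I(\mathbf x;\mathbf y\mid U,\Psi).$$

Fix a value of $(U,\Psi)$. The noise remains i.i.d. and independent of $\mathbf x$. A cell outside $\mathcal D$ carries no information if it stores 1 or if its SP indicator is determined. By Lemma 2, the remaining cells form an OR block with data cells $\mathcal D$ and at most $MN$ outputs. If $\mathcal D$ is empty, the conditional information is zero.

It follows that $I(\mathbf x;\mathbf y)\le(\eta+C_{\rm OR})MN$, which proves Theorem 1(b).

### C. Capacity of OR Blocks

The block with $d=1$ and $t=0$ has rate $G$. In the block with $d=t=1$ and $T_1=V_1$, the two noiseless output vectors are $(R_1,R_0')$ and $(R_0',R_0)$. Their distance is $2\sigma\sqrt{\gamma^2+\delta^2}$, so this block has rate $G_2/2$. This proves the lower bound in Theorem 1(c).

The upper bound rests on the following inequality, which is proved in Appendix B.

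**Lemma 3.** *Let $V\in\{0,1\}^d$ have any distribution, and let $T=(T_1,\dots,T_t)$ be OR tests of $V$. Let $\mathcal S$ be a uniformly random subset of $\{1,\dots,d\}$, independent of $V$. Then*

$$H(T,V_{\mathcal S}\mid\mathcal S)\le\frac{d+t}2 .$$

To apply it, we compare a data output $Y_i$ with the output of an erasure channel. For every distribution of the bit $V_i$,

$$I(V_i;Y_i)\le G\,H(V_i)\le\tfrac12H(V_i)+\big(G-\tfrac12\big)^+ . \tag{6}$$

The first inequality is a known extremal property of the erasure channel [12]. To verify it, view the BIAWGN channel as a binary symmetric channel with a random crossover probability $u$, known to the receiver and independent of the input. For fixed $u$, the output entropy is a convex function of the input entropy by Mrs. Gerber's lemma [13]. This function equals $h(u)$ at 0 and equals 1 at 1. The mutual information is therefore at most $(1-h(u))H(V_i)$, and $E[1-h(u)]=G$.

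Each test output is a noisy version of its test, so

$$I(V;Y)\le H(T)+I(V;Y_1,\dots,Y_d\mid T).$$

Replace $Y_1,\dots,Y_d$, one at a time, by the outputs of independent erasure channels with erasure probability $1/2$. At step $i$, let $W$ consist of $T$ and the other current data outputs. Applying (6) conditionally gives

$$I(V;Y_i\mid W)=I(V_i;Y_i\mid W)\le\tfrac12H(V_i\mid W)+\big(G-\tfrac12\big)^+ .$$

The first term on the right is exactly the conditional information in the erasure output. Each replacement therefore loses at most $(G-1/2)^+$. By Lemma 3,

$$I(V;Y)\le H(T,V_{\mathcal S}\mid\mathcal S)+d\big(G-\tfrac12\big)^+\le(d+t)\max\{G,\tfrac12\}.$$

This completes the proof of Theorem 1(c).

## IV. Relay Code Design for Long Arrays

In this section we prove Theorem 1(d) by realizing an arbitrary OR block inside the array. Fix a block and an input distribution with $I(V;Y)=I_0>0$. Put

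$$\omega=\sqrt{pN/M},\qquad L=\lceil\omega/p\rceil .$$

Then $\omega\to\infty$ and $ML=o(N)$.

### A. Array Layout

Reserve one *source row*. Divide the other rows into $g=\lfloor(M-1)/(d+t)\rfloor$ groups, each with $d$ data rows and $t$ test rows. Fill any leftover rows with zeros.

A *link* is a set of $L$ columns with fixed contents, and different links use disjoint columns. We use two kinds.

- For each group, each test $k$ and each $i\in E_k$, one link has ones exactly in data row $i$ and test row $k$ of that group. It *works* if one of its $L$ cells in the data row has an SF.
- One *source link* has ones exactly in the source row and in all data rows. It works if one of its $L$ cells in the source row has an SF.

Each link works with probability at least $1-e^{-\omega}$. Together the links occupy at most $(gdt+1)L=o(N)$ columns.

The other $N'=(1-o(1))N$ columns are *data columns*. In these columns, the source row holds ones, the test rows hold zeros, and the data rows hold the coded data.

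Let $n$ be a data column. If the source link works, then (1) gives $s_{m,n}=1$ for every data row $m$.

Now let $m$ be a test row, and suppose that $x_{m,j}a_{i,j}x_{i,n}=1$. Column $j$ must belong to a link of row $m$, so $i$ is either $m$ or the data row of that link. The first option is impossible because $x_{m,n}=0$. Hence $s_{m,n}$ is the OR of the bits in column $n$ of the data rows joined to $m$ by working links.

Consequently, when the source link and all links of a group work, the data columns of that group are $N'$ independent uses of the OR block.

### B. Encoding and Decoding

We use a concatenated code [14]. Fix $\eta\in(0,I_0)$ and let $b=\lfloor N'(I_0-\eta)\rfloor$. By the channel coding theorem, the OR block has a code of length $N'$ with $2^b$ codewords and maximal error probability $o(1)$. Use it as the inner code in every group.

For every message, each inner decoder fails with probability at most

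$$\theta=(dt+1)e^{-\omega}+o(1)=o(1).$$

By Markov's inequality, more than $\sqrt\theta\,g$ inner decoders fail with probability at most $\sqrt\theta$.

Eventually $g\le M\le N<2^b$. We can therefore use an outer Reed–Solomon code over $\mathrm{GF}(2^b)$ of length $g$ and redundancy $2\lceil\sqrt\theta\,g\rceil$. The overall error probability tends to zero, and the rate tends to $(I_0-\eta)/(d+t)$. Neither the encoder nor the decoder uses $\Psi$.

The block and $\eta$ were arbitrary. Together with Fano's inequality and Theorem 1(b), this proves Theorem 1(d).

The rate $G_2/2$ needs only the block $d=t=1$. Each data row is then copied onto one test row, and the inner code is an ordinary BIAWGN code.

## V. Capacity Analysis and Code Design for Square Arrays

We now take $M=N$, so that $pN=K/N$ is the expected number of SFs per row. The links are no longer free, and they must be shared when $p$ is small.

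**Theorem 2.** *Consider a large-array limit with $M=N$.*

*(a) If $pN\to0$, then $C\to G$.*

*(b) If $pN\to\infty$, then for every $\tau\in(0,1)$,*

$$\liminf C\ge(1-\tau)^2\Big[G+\Big(1-e^{-\tau/(e(1-\tau))}\Big)(G_2-G)\Big]. \tag{7}$$

*In particular, $\liminf C\ge G_2/13$, and $\liminf C>G$ whenever $G<G_2/(1+2e)$.*

For the hard-read channel we obtain the order of the capacity for every growth rate of $K$. Define

$$\alpha=\frac{\log K}{3(3eK)^{1/3}},\qquad \beta=\frac{2\kappa K}N,\qquad \kappa=\max_{0\le q\le1}q\,h(q)\approx0.617 .$$

**Theorem 3.** *For the hard-read channel, in a large-array limit with $M=N$,*

$$C=\Theta\Big(K^{-1/3}\log K+\min\{1,K/N\}\Big).$$

*If in addition $K=o(N)$, then*

$$(1-o(1))\max\{\alpha,\beta\}\le C\le(1+o(1))(\alpha+\beta).$$

Thus $C\sim\alpha$ when $1\ll K\ll(N\log N)^{3/4}$, and $C\sim\beta$ when $(N\log N)^{3/4}\ll K\ll N$. As SFs become more frequent, the hard-read capacity falls to order $N^{-1/4}(\log N)^{3/4}$ and then returns to constant order.

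### A. Upper Bounds

Let $\mathcal V=\{(m,n):x_{m,n}=1,\ s_{m,n}=0\}$. The next lemma shows that no array can keep many of its ones in this set. It is related to the four-cycle case of Sidorenko's inequality [15] and is proved in Appendix C.

**Lemma 4.** *For every binary $N\times N$ array, $E\big[\,|\mathcal V|\ \big|\ \mathbf x\big]\le N^2(3eK)^{-1/3}$.*

By subadditivity of entropy and concavity of $h$, for large $K$ and any input distribution,

$$H(\mathcal V)\le N^2h\big((3eK)^{-1/3}\big)=(1+o(1))\alpha N^2 . \tag{8}$$

*1) Proof of Theorem 2(a).* Given $\Psi$, reveal $\mathcal V$ and the contents of every row and column that contains an SF. By (8), this costs at most $2KN+o(N^2)=o(N^2)$ bits on average.

The revealed information determines $\mathbf s$, and it determines $\mathbf x$ wherever $s_{m,n}=0$. Every other cell is one use of a channel with capacity $G$. Thus $\limsup C\le G$ by (5). Theorem 1(a) gives the matching lower bound.

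*2) Upper bound in Theorem 3.* The hard-read output is determined by $\mathcal V$, the active SFs, and the rows and columns through them. Let $r_i$ and $c_j$ be the weights of row $i$ and column $j$.

For a failed cell $(i,j)$, first describe $x_{i,j}$. If it is 1, describe the two weights and then the two words of those weights. The entropy of this description is at most

$$1+2\log(N+1)+N\,E\big[x_{i,j}\big(h(r_i/N)+h(c_j/N)\big)\big].$$

Each cell fails with probability $p$, independently of $\mathbf x$. Moreover,

$$\sum_{i,j}x_{i,j}h(r_i/N)=\sum_i r_i\,h(r_i/N)\le\kappa N^2,$$

and the same bound holds for columns. Hence

$$I(\mathbf x;\mathbf y)\le H(\mathbf y\mid\Psi)\le H(\mathcal V)+2\kappa KN+O(K\log N).$$

This gives $C\le(1+o(1))(\alpha+\beta)$ for every growth rate of $K$. Trivially, $C\le1$ as well.

### B. Relay Codes with Shared Links

*1) Proof of Theorem 2(b).* Use $t=\lfloor\tau N\rfloor$ test rows, $d=N-t-1$ data rows, and one source row. Include a source link as in Sec. IV, with $\lceil\sqrt{N/p}\,\rceil=o(N)$ columns. It works with probability $1-o(1)$.

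Give each test row $k$ one column of its own. This column has ones exactly in test row $k$ and in a set $F_k$ of

$$L=\min\{d,\lfloor1/p\rfloor\}$$

data rows. The other $N'=(1-\tau+o(1))N$ columns are data columns. They are laid out as in Sec. IV, with i.i.d. uniform bits in the data rows.

If exactly one of the $L$ cells of this column in the rows $F_k$ has an SF, then the SP indicators of test row $k$ reproduce that data row on the data columns. We then say that the test row *copies* the data row.

Put $\mu=\min\{1,pd\}$. The probability of copying satisfies

$$Lp(1-p)^{L-1}\ge\mu/e. \tag{9}$$

Indeed, if $L=\lfloor1/p\rfloor$, the left side is increasing in $p$ on $[1/(L+1),1/L]$, so it is at least $(L/(L+1))^L\ge1/e$. If $L=d\le1/p$, then $(1-p)^{L-1}\ge(1-1/L)^{L-1}\ge1/e$.

Choose the sets $F_k$ independently and uniformly at random. By (9), a given data row is copied at least once with probability at least

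$$\rho=1-e^{-\mu t/(ed)}.$$

We may therefore fix the sets so that the expected number of copied rows is at least $\rho d$.

Let $\Omega$ record which data row, if any, each test row copies, and whether the source link works. It is independent of the data, and $H(\Omega)=O(N\log N)$. Given $\Omega$, keep only the outputs in the data columns of the data rows and of one test row for each copied row.

When the source link works, these outputs form independent channels. Each copied bit contributes $G_2$ and each other data bit contributes $G$. By (5),

$$I(\mathbf x;\mathbf y)\ge dN'\big[G+\rho(G_2-G)\big]-o(N^2). \tag{10}$$

Since eventually $\mu=1$, this proves (7). At $\tau=1/2$, the right side of (7) is at least $(1-e^{-1/e})G_2/4\ge G_2/13$. At $\tau=0$, it equals $G$ and has derivative $(G_2-G)/e-2G$. These two observations give the remaining claims.

*2) Lower bound in Theorem 3 for $K=\Omega(N)$.* For the hard-read channel, (10) uses only the test outputs. We can omit the source link, so the condition $pN\to\infty$ is not needed. Taking $\tau=1/2$ gives

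$$C\ge\tfrac14\big(1-e^{-\min\{1,pN/2\}/e}\big)-o(1).$$

This has the required order whenever $pN$ is bounded away from zero.

### C. Hard-Read Codes with Few Failures

By passing to subsequences, it remains to prove the lower bounds in Theorem 3 when $K=o(N)$. Since $\mathbf y$ is a function of $(\mathbf x,\Psi)$, (5) gives

$$I(\mathbf x;\mathbf y)\ge H(\mathbf y\mid\Psi)-H(\Psi).$$

Here $H(\Psi)=O(K\log N)$, which is negligible compared with both $\alpha N^2$ and $\beta N^2$.

*1) Achieving $\alpha$.* Use i.i.d. Bernoulli$(q)$ data with $q=(3K)^{-1/3}$. Condition on $\Psi$ and on all rows and columns that contain an SF. This determines $\mathbf s$. The cells outside these lines with $s_{m,n}=0$ are read without error and are still i.i.d. Bernoulli$(q)$.

Let $\ell'_{m,n}$ be the part of $\ell_{m,n}$ with $i\ne m$ and $j\ne n$. By Jensen's inequality, a given cell is of this kind with probability

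$$(1-p)^{2N-1}E\big[(1-p)^{\ell'_{m,n}}\big]\ge(1-p)^{2N+q^3N^2}\to e^{-1/3}.$$

Therefore

$$H(\mathbf y\mid\Psi)\ge(e^{-1/3}-o(1))h(q)N^2=(1-o(1))\alpha N^2 .$$

*2) Achieving $\beta$.* Let $t=\lceil\sqrt{KN}\,\rceil$ and $d=N-t$, so that $K\ll t\ll N$. Fill a $d\times d$ data block with i.i.d. Bernoulli$(q)$ bits, where $qh(q)=\kappa$. Divide its rows into $t$ groups of size at most $2N/t$, and do the same for its columns.

Assign one of the remaining $t$ rows to each column group. This test row has ones exactly in the columns of its group. In the same way, assign a test column to each row group.

Call an SF in the data block *isolated* if all of the following hold:

- No other SF in the data block shares its row group or its column group.
- No LRS cell of a test row or test column has an SF.
- $|\Psi|\le t$.

By the union bound and Markov's inequality, a given failed data cell is isolated with conditional probability at least

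$$1-4K/t-2pN-(K+1)/t=1-o(1).$$

The expected number of isolated active SFs is thus $(1-o(1))qK$.

Let $(i,j)$ be an isolated active SF, and let $m$ be the test row assigned to the group of $j$. By (1), $y_{m,n}=x_{i,n}$ for every data column $n$ outside that group. In the same way, a test column displays $x_{m',j}$ for every data row $m'$ outside the group of $i$.

Discard the displayed bits of row $i$ whose columns contain an SF, and the displayed bits of column $j$ whose rows contain an SF. At least $2(d-2N/t-t)=(2-o(1))N$ bits remain. These bits lie outside $\Psi$ and are distinct for different isolated SFs.

Given $\Psi$ and the values of $\mathbf x$ on $\Psi$, the positions of the remaining bits are fixed and their values are i.i.d. Bernoulli$(q)$. Hence

$$H(\mathbf y\mid\Psi)\ge(2-o(1))\,q\,h(q)KN=(1-o(1))\beta N^2 .$$

This completes the proof of Theorem 3.

## VI. Numerical Results

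We evaluate Corollary 1 for the parameters of [5], [8], namely $R_0=1000\ \Omega$, $R_1=100\ \Omega$ and $R_s=250\ \Omega$. Then $\gamma=50/\sigma$ and $\delta=400/\sigma$. The equality $G=1/2$ holds at $\sigma\approx48.9$.

Below this noise level, uniform i.i.d. data achieve the limiting capacity for every array shape. No constrained or shaping code can improve on them. Above it, the i.i.d. rate continues to fall, while the limiting capacity of long arrays stays within $2\times10^{-4}$ of $1/2$ up to $\sigma=100$.

**Table I.** Large-array limits in bits per cell, rounded to two decimals.

| Read channel | Best i.i.d. rate | Capacity when $pN/M\to\infty$ |
|---|---|---|
| $\sigma=25$ | 0.91 | 0.91 |
| $\sigma=50$ | 0.49 | 0.50 |
| $\sigma=100$ | 0.16 | 0.50 |
| Hard read | 0 | 0.50 |

These values are asymptotic. The proof of Theorem 1(b) uses the regularity lemma and gives no useful error term at practical array sizes. The relay codes also depend on the restriction to SPs of length three, since longer paths would corrupt the copies.

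## VII. Conclusion

We analyzed the ReRAM channel with length-three SPs for arbitrary inputs, as the array dimensions and the expected number of SFs grow. A decomposition into always-affected cells and OR tests gave the upper bound $\max\{G,1/2\}$. The bound is the limiting capacity for every shape when $G\ge1/2$. When $G<1/2$ and $pN/M\to\infty$, relay codes attain it to within $\frac12e^{-(\gamma^2+\delta^2)/2}$, and they attain it exactly for hard reads.

For square hard-read arrays, we found the order of the capacity for every growth rate of the number of SFs. One case that we have not determined is the exact limit for square arrays with $G<1/2$ and $pN$ bounded away from zero. For hard reads and any fixed $p$, our results place the capacity asymptotically between $1/13$ and $1/2$.

## Appendix

### A. Proof of Lemma 1

Let $d_1$ and $d_2$ denote the densities of the two arrays on a block. Define the energy of a pair of partitions as

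$$\sum_{A,B}\frac{|A||B|}{MN}\big(d_1(A,B)^2+d_2(A,B)^2\big)\in[0,2].$$

Refining a block increases its contribution by its relative area times the sum of the variances of the two refined densities. In particular, the energy never decreases.

Start from the trivial partitions. Suppose that the blocks that are irregular for at least one array contain more than $\epsilon MN$ cells. Choose a violating pair $A'\times B'$ in each of them, and refine all classes by the chosen sets.

Each such block gains at least $\epsilon^4|A||B|/(MN)$, so the energy increases by at least $\epsilon^5$. If there were at most $r$ classes on each side, there are now at most $r2^r$. The process stops within $2\epsilon^{-5}$ rounds, so the number of classes is bounded in terms of $\epsilon$ alone. ∎

### B. Proof of Lemma 3

Write $\Phi=H(T,V_{\mathcal S}\mid\mathcal S)$. We prove $2^\Phi\le2^{(d+t)/2}$ by induction on $d+t$, allowing $d=0$. The empty system is trivial. The case analysis follows the pattern of branching arguments for exact exponential algorithms [16].

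Let $J$ be a function of $V$, and let $\Phi_b$ be the value of $\Phi$ under the conditional distribution given $J=b$. Then

$$\Phi\le H(J)+\sum_b\Pr(J=b)\Phi_b\le\log\sum_b2^{\Phi_b}. \tag{11}$$

In each branch we may delete constant variables and constant tests. A variable fixed to 0 is removed from its tests, and a variable fixed to 1 makes its tests constant.

*1) Reductions.* An empty test can be deleted. Three further cases follow from (11) and the induction hypothesis.

- *Some test contains exactly one variable.* Branch on that variable. Both branches lose the variable and the test, and $2^{-1}+2^{-1}=1$.
- *Some test contains at least three variables.* Branch on the test. Outcome 1 removes the test, and outcome 0 also removes at least three variables. The bound follows from $2^{-1/2}+2^{-2}<1$.
- *Some variable lies in at least three tests.* Branch on the variable. Value 0 removes it, and value 1 also removes at least three tests. The same inequality applies.

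If none of these cases applies, the tests are the edges of a loopless multigraph of maximum degree at most two. Its components are paths and cycles, and $\Phi$ is subadditive over components.

A cycle has $t=d$, so $\Phi\le H(V)\le d$ suffices. Let $v_d$ be the supremum of $2^\Phi$ for a path with $d$ variables. It remains to show that

$$v_d\le2^{d-1/2}. \tag{12}$$

*2) Paths with at most three variables.* Clearly $v_1=\sqrt2$.

For $d=2$, branch on the only test. Outcome 0 determines $V$. Under outcome 1, we have $V\in\{01,10,11\}$ and

$$\Phi_1=\tfrac14\big(H(V_1)+H(V_2)+H(V_1,V_2)\big).$$

Let $\varphi=(1+\sqrt5)/2$. Bound each entropy by a cross-entropy, using the following two distributions:

- For a single bit, give $0,1$ the probabilities $\varphi^{-2},\varphi^{-1}$.
- For the pair, give $01,10,11$ the probabilities $\varphi^{-2},\varphi^{-2},\varphi^{-3}$.

For each of the three values of $V$, the three negative log-probabilities sum to $5\log\varphi$. Thus $v_2\le1+\varphi^{5/4}$. This is less than $2\sqrt2$, because $\varphi^5<11.1<(2\sqrt2-1)^4$.

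For $d=3$, branch on both tests. Each of the outcomes $00$, $01$ and $10$ determines $V$. Outcome $11$ leaves

$$V\in\{010,011,101,110,111\}.$$

The projections of this set have sizes $2,2,2$ on single coordinates, $3,3,4$ on pairs, and $5$ on all three coordinates. Their product is $1440$, so $\Phi_{11}\le\frac18\log1440$. Therefore

$$v_3\le3+1440^{1/8}<5.5<2^{5/2}.$$

*3) Longer paths.* Let $w_d$ be the supremum of $2^\Phi$ for a path with $d$ variables and one additional test equal to $V_1$. Trivially $w_d\le2^d$. Branching on $V_1$ in this system, and on $V_1\vee V_2$ in the ordinary path, gives

$$w_d\le w_{d-1}+v_{d-1}\quad(d\ge2),\qquad v_d\le w_{d-2}+\sqrt2\,v_{d-1}\quad(d\ge3).$$

Hence $w_2\le2+\sqrt2$, and

$$v_4\le2+\sqrt2+5.5\sqrt2<8\sqrt2 .$$

For $d\ge5$, assume (12) for shorter paths. Then

$$v_d\le w_{d-4}+v_{d-4}+v_{d-3}+\sqrt2\,v_{d-1}\le2^{d-4}\Big(1+\tfrac1{\sqrt2}+\sqrt2+8\Big)<2^{d-4}\cdot8\sqrt2 .$$

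This proves (12) and the lemma. ∎

### C. Proof of Lemma 4

Let $r_m$ be the weight of row $m$. Fix a column $n$ and put $b_j=\sum_ix_{i,j}x_{i,n}$, so that $\ell_{m,n}=\sum_jx_{m,j}b_j$.

If $x_{m,n}=1$, then $b_j\ge1$ whenever $x_{m,j}=1$. The Cauchy–Schwarz inequality gives

$$\frac{r_m^2}{\ell_{m,n}}\le\sum_{j:\,x_{m,j}=1}\frac1{b_j}.$$

Sum this over all $m$ with $x_{m,n}=1$. Each $j$ with $b_j>0$ occurs exactly $b_j$ times, so the sum is at most $N$. Summing over $n$ gives the first of the bounds

$$\sum_{x_{m,n}=1}\frac{r_m^2}{\ell_{m,n}}\le N^2,\qquad\sum_{x_{m,n}=1}\frac1{r_m}\le N .$$

The second holds because each nonzero row contributes 1. By Hölder's inequality,

$$\sum_{x_{m,n}=1}\ell_{m,n}^{-1/3}=\sum_{x_{m,n}=1}\Big(\frac{r_m^2}{\ell_{m,n}}\Big)^{1/3}\Big(\frac1{r_m}\Big)^{2/3}\le N^{4/3}.$$

Finally, $e^{-u}\le(3eu)^{-1/3}$ for all $u>0$. By (4),

$$E\big[\,|\mathcal V|\ \big|\ \mathbf x\big]\le\sum_{x_{m,n}=1}e^{-p\ell_{m,n}}\le(3ep)^{-1/3}N^{4/3}=N^2(3eK)^{-1/3}.$$

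This proves the lemma. ∎
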